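\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\xs}{x^{\star}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}

\title{A short proof of asymptotic normality in\\ nonsmooth stochastic approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

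\begin{document}
\maketitle

\begin{abstract}
Davis, Drusvyatskiy, and Jiang extended the central limit theorem of Polyak and Juditsky to nonsmooth problems with an active manifold. We give a short, self-contained proof of their theorem, in which one telescoping sum controls all of the nonlinear errors. The proof needs two moments of the noise rather than four. We also show that the theorem requires a mild regularity condition on the stepsizes, which the original statement omits, and we identify this condition exactly.
\end{abstract}

\section{Introduction}

By a theorem of Polyak and Juditsky \cite{PJ}, the averaged iterates of a stochastic approximation method for a smooth equation are asymptotically normal, with a covariance that does not depend on the stepsizes. Davis, Drusvyatskiy, and Jiang \cite{DDJ} discovered that this remains true for a broad class of nonsmooth problems. The purpose of this paper is to prove their theorem by a brief and elementary argument.

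The problem is to find a solution $\xs$ of an inclusion $0\in F(x)$. The model example is a variational inequality, where $F=A+N_{\cX}$ is the sum of a smooth map and the normal cone to a closed set. The model algorithm is
$$x_{k+1}\in P_{\cX}\big(x_k-\alpha_k(A(x_k)+\nu_k)\big),$$
with centered noise $\nu_k$ and stepsizes $\alpha_k$ of order $k^{-\gamma}$, for $\gamma\in(\frac12,1)$. Suppose that $F$ is smooth along a manifold $\cM$ through $\xs$, and that the algorithm is attracted to $\cM$. The main result of \cite{DDJ}, its Theorem 5.1, asserts that the averages $\bar x_n=\frac1n\sum_{k=1}^n x_k$ satisfy
\begin{equation}\label{eq:intro}
\sqrt n(\bar x_n-\xs)\xrightarrow{D}\mathsf N\big(0,\nabla\sigma(0)\,\Sigma\,\nabla\sigma(0)^\top\big).
\end{equation}
Here $\sigma$ is the local inverse of $F$ and $\Sigma$ is the limiting covariance of the noise.

The proof in \cite{DDJ} has four stages. The first two are imported from \cite{DDJ21}: rates for $\dist(x_k,\cM)$, both almost sure and in expectation, and a perturbed recursion for the projections $P_{\cM}(x_k)$. The third is a convergence rate for these projections. The fourth, modeled on \cite{AD}, invokes the matrix product estimates of \cite{PJ} and treats five remainder sums in turn. Later work obtains quantitative conclusions under stronger hypotheses. Jiang et al.\ \cite{JRB} estimate the covariance online, assuming eight moments of the noise. Cai, Yang, and Zhang \cite{CYZ} prove a Berry--Esseen bound, assuming twelve moments, a $C^4$ manifold, global stability, and $\gamma>2/3$. We know of no other proof in the generality of \cite{DDJ}. Our contribution can be summarized as follows.

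\begin{quote}
The limit \eqref{eq:intro} follows from one Lyapunov inequality and one summation by parts. It requires neither rates for individual iterates nor almost sure estimates, and two moments of the noise suffice.
\end{quote}

To describe the idea, let $u_k$ be the tangential coordinate of $P_{\cM}(x_k)-\xs$ and set $\rho_k=\dist(x_k,\cM)$. Every error made in linearizing the algorithm is controlled by $e_k+\alpha_k$, where
$$e_k=\|u_k\|^2+\rho_k .$$
The same quantity $e_k$ is the rate at which the algorithm dissipates the energy $\|u_k\|^2+\rho_k^2$. The tangential and normal motions therefore need not be studied separately. Telescoping the energy inequality gives, after localization,
$$\sum_{k\le n}\EE\, e_k=O(n^{1-\gamma})=o(\sqrt n),$$
and so all of the errors vanish at the scale of \eqref{eq:intro}.

Several ingredients are borrowed. Projecting the iterates onto $\cM$, the one-step inequality for $\rho_k^2$, and the localization by a stopping time come from \cite{DDJ21,DDJ}; closely related arguments are due to Bianchi, Hachem, and Schechtman \cite{BHS}. The weights in the summation by parts are those of \cite{PJ}, although we estimate them directly from a backward recursion. Telescoping with polynomial weights is a familiar device in stochastic optimization \cite{LSB}. What we add is the joint energy, together with the observation that its total dissipation is the only estimate needed on the iterates.

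One correction to the statement is unavoidable. In \cite{DDJ}, the stepsizes are only assumed to lie between two multiples of $k^{-\gamma}$. In that generality \eqref{eq:intro} is false, even for $F(x)=x$ on the line. We prove the theorem for \emph{exactly} those stepsize sequences for which it is true. They include $\alpha_k=ck^{-\gamma}$ and all nonincreasing sequences. For the remaining sequences we still obtain a linear expansion of $\bar x_n$.

\paragraph{Outline.} Section~\ref{sec:notation} fixes notation and constructs the tangential coordinate. Section~\ref{sec:assumptions} describes the problems and algorithms. Section~\ref{sec:main} states the theorem and compares it with the original. Section~\ref{sec:two} states the two estimates on which the proof rests. Appendix~\ref{app:proof} proves these estimates and the theorem. Appendix~\ref{app:sharp} contains counterexamples and plays no part in the proof.

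\section{Notation and basic constructions}\label{sec:notation}

We use the Euclidean norm for vectors and the operator norm for matrices. The closed ball of radius $\delta$ about $x$ is $\mathbb B_\delta(x)$. The letter $C$ denotes constants depending only on the problem data, and $a\lesssim b$ means $a\le Cb$. We write $R_n=o_P(a_n)$ if $R_n/a_n\to0$ in probability.

\subsection{Smooth manifolds}

Fix an embedded $C^2$ manifold $\cM\subset\R^d$ of dimension $\ell$ and a point $\xs\in\cM$. Let $T_{\cM}(y)$ and $N_{\cM}(y)$ be the tangent and normal spaces at $y\in\cM$, and let $\Pi_y$ be the orthogonal projection onto $T_{\cM}(y)$. Write $\Pi_\star:=\Pi_{\xs}=UU^\top$, where $U\in\R^{d\times\ell}$ has orthonormal columns.

We use only standard facts about $\cM$. The nearest-point map $P_{\cM}$ is single-valued and $C^1$ near $\xs$, and $x-P_{\cM}(x)$ is normal to $\cM$ at $P_{\cM}(x)$; see \cite[Lemma 2.1]{LM}. Moreover, Taylor expansion of local defining equations gives
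\begin{equation}\label{eq:manifold}
\|\Pi_{y'}-\Pi_y\|\lesssim\|y'-y\|\qquad\text{and}\qquad\|(I-\Pi_y)(y'-y)\|\lesssim\|y'-y\|^2
\end{equation}
for all $y,y'\in\cM$ near $\xs$.

Choose $\epsilon>0$ so that these facts apply to all points of $\mathbb B_{2\epsilon}(\xs)$ and their projections. Define the \emph{tangential coordinate} by $\varphi(x):=U^\top(P_{\cM}(x)-\xs)$ on this ball and $\varphi(x):=0$ elsewhere.

\begin{lem}[Tangential coordinate]\label{lem:coord}
For all $x$ near $\xs$ and all $h\in\R^d$, with $y=P_{\cM}(x)$, we have
\begin{align}
\|\varphi(x+h)-\varphi(x)\|&\lesssim\|h\|,\label{eq:lip}\\
\|\varphi(x+h)-\varphi(x)-U^\top\Pi_yh\|&\lesssim\|h\|\big(\dist(x,\cM)+\|h\|\big),\label{eq:taylor}\\
\|y-\xs-U\varphi(x)\|\lesssim\|y-\xs\|^2&\lesssim\|\varphi(x)\|^2.\label{eq:chart}
\end{align}
\end{lem}

\begin{proof}
Let $x\in\mathbb B_\epsilon(\xs)$. If $\|h\|>\epsilon$, the first two bounds hold because $\varphi$ is bounded. Otherwise $y'=P_{\cM}(x+h)$ satisfies $\|y'-y\|\lesssim\|h\|$, which gives \eqref{eq:lip}. Since $\Pi_y(x-y)=0$ and $\Pi_{y'}(x+h-y')=0$, we have the identity
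$$y'-y-\Pi_yh=(I-\Pi_y)(y'-y)+(\Pi_{y'}-\Pi_y)(x+h-y').$$
Now \eqref{eq:taylor} follows from \eqref{eq:manifold} and $\|x+h-y'\|\le\dist(x,\cM)+\|h\|$. Finally, the vector $y-\xs-U\varphi(x)=(I-\Pi_\star)(y-\xs)$ is $O(\|y-\xs\|^2)$ by \eqref{eq:manifold}. In particular $\|y-\xs\|\le2\|\varphi(x)\|$ for $x$ near $\xs$, and \eqref{eq:chart} follows.
\end{proof}

\subsection{Smooth maps and smooth inverses}

A map $\Phi$ on $\cM$ is $C^p$ if it is locally the restriction of a $C^p$ map on $\R^d$. Its covariant Jacobian $\nabla_{\cM}\Phi(y)$ is the Jacobian of any such extension, restricted to $T_{\cM}(y)$. A set-valued map $F\colon\R^d\rightrightarrows\R^d$ is \emph{$C^p$ invertible around $(\xs,0)$ with inverse $\sigma$} if the graph of $F^{-1}$ agrees near $(0,\xs)$ with the graph of a single-valued $C^p$ map $\sigma$.

\section{Stochastic approximation: assumptions}\label{sec:assumptions}

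We work in the framework of \cite[Section 4]{DDJ}. Fix a set-valued map $F\colon\R^d\rightrightarrows\R^d$ with $0\in F(\xs)$. The first assumption says that $F$ is smooth along a manifold.

\begin{assumption}[Smooth reduction]\label{as:F}
There is a $C^2$ manifold $\cM$ containing $\xs$ with the following properties.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The map $F_{\cM}(y):=\Pi_yF(y)$ is single-valued and $C^1$ on $\cM$ near $\xs$, and
$$F_{\cM}(y)=\nabla_{\cM}F_{\cM}(\xs)\,\Pi_\star(y-\xs)+O(\|y-\xs\|^2).$$
\item\label{A2} The graphs of $F$ and $F_{\cM}+N_{\cM}$ agree near $(\xs,0)$.
\end{enumerate}
\end{assumption}

Since $F_{\cM}(\xs)=0$, the expansion in \ref{A1} follows from \eqref{eq:manifold} whenever $F_{\cM}$ is $C^2$. Throughout, we set
$$H:=U^\top\nabla_{\cM}F_{\cM}(\xs)\,U .$$

\begin{lem}[The local inverse]\label{lem:inverse}
Suppose that Assumption~\ref{as:F} holds and $H$ is nonsingular. Then $F$ is $C^1$ invertible around $(\xs,0)$, and its inverse satisfies
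\begin{equation}\label{eq:jac}
\nabla\sigma(0)=UH^{-1}U^\top=\big(\Pi_\star\nabla_{\cM}F_{\cM}(\xs)\Pi_\star\big)^\dagger .
\end{equation}
If $F_{\cM}$ is $C^p$ and $\cM$ is $C^{p+1}$, then $\sigma$ is $C^p$.
\end{lem}

\begin{proof}
The smoothness hypotheses always hold with $p=1$. Take a $C^{p+1}$ local parametrization $\psi$ of $\cM$ with $\psi(0)=\xs$ and $\nabla\psi(0)=U$. By \ref{A2}, for $(x,v)$ near $(\xs,0)$ the inclusion $v\in F(x)$ holds if and only if $x=\psi(t)$ and
$$\nabla\psi(t)^\top\big(F_{\cM}(\psi(t))-v\big)=0 .$$
The left side is $C^p$, and its derivatives in $t$ and $v$ at the origin are $H$ and $-U^\top$. The implicit function theorem yields a locally unique $C^p$ solution $t(v)$ with $\nabla t(0)=H^{-1}U^\top$. Set $\sigma=\psi\circ t$, and note that $UH^{-1}U^\top=(UHU^\top)^\dagger$.
\end{proof}

The algorithms are specified by a measurable map $G\colon(0,\infty)\times\R^d\times\R^d\to\R^d$ and take the form
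\begin{equation}\label{eq:alg}
x_{k+1}=x_k-\alpha_kG_{\alpha_k}(x_k,\nu_k).
\end{equation}
The next assumption combines Assumptions D and E of \cite{DDJ}. It is verified there for forward, projected forward, and forward-backward methods.

\begin{assumption}[The update map]\label{as:G}
There are constants $C,\mu>0$ such that the following hold for all $x\in\dom F$ near $\xs$, all $\nu\in\R^d$, and all $\alpha>0$. Here $y=P_{\cM}(x)$ and $\rho=\dist(x,\cM)$.
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} {\bf (Steplength)} $\|G_\alpha(x,\nu)\|\le C(1+\|\nu\|)$.
\item\label{B2} {\bf (Tangent comparison)} $\|\Pi_y(G_\alpha(x,\nu)-\nu)-F_{\cM}(y)\|\le C(1+\|\nu\|)^2(\rho+\alpha)$.
\item\label{B3} {\bf (Proximal aiming)} $\langle G_\alpha(x,\nu)-\nu,x-y\rangle\ge\mu\rho-(1+\|\nu\|)^2(o(\rho)+C\alpha)$.
\end{enumerate}
\end{assumption}

\section{Asymptotic normality}\label{sec:main}

It remains to describe the stepsizes and the noise. Let $(\cF_k)$ be a filtration such that $x_k$ is $\cF_k$-measurable and $\nu_k$ is $\cF_{k+1}$-measurable. Write $\EE_k=\EE[\,\cdot\mid\cF_k]$.

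\begin{assumption}[Standing assumptions]\label{as:standing}
The iterates lie in $\dom F$. The stepsizes are deterministic, and for some $c_1,c_2>0$ and $\gamma\in(\frac12,1)$ they satisfy
\begin{equation}\label{eq:steps}
c_1k^{-\gamma}\le\alpha_k\le c_2k^{-\gamma}.
\end{equation}
The noise satisfies $\EE_k\nu_k=0$ and $\EE_k\|\nu_k\|^2\le q(x_k)$, where $q$ is bounded on bounded sets.
\end{assumption}

\begin{assumption}[Noise decomposition]\label{as:noise}
We have $\nu_k=\nu_k^{(1)}+\nu_k^{(2)}$, where both terms are $\cF_{k+1}$-measurable with zero mean given $\cF_k$. Moreover, $\EE_k\|\Pi_\star\nu_k^{(2)}\|^2\le C\|x_k-\xs\|^2$ whenever $x_k$ is near $\xs$, and
$$\frac1{\sqrt n}\sum_{k=1}^n\Pi_\star\nu_k^{(1)}\xrightarrow{D}\mathsf N(0,\Sigma).$$
\end{assumption}

The bounds \eqref{eq:steps} allow the stepsizes to oscillate. The following condition asks that, on average, $1/\alpha_k$ be close to a sequence with small increments.

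\begin{definition}[Regular stepsizes]
A sequence $(\alpha_k)$ satisfying \eqref{eq:steps} is \emph{regular} if there are real numbers $\lambda_0,\lambda_1,\ldots$ with
\begin{equation}\label{eq:regular}
\sum_{k=1}^n\big(|1-\alpha_k\lambda_k|+|\lambda_k-\lambda_{k-1}|\big)=o(n).
\end{equation}
\end{definition}

Taking $\lambda_k=1/\alpha_k$ shows that nonincreasing sequences are regular, since the sum then telescopes to $O(n^\gamma)$. The same choice works under the condition $(\alpha_k-\alpha_{k+1})/\alpha_k=o(\alpha_k)$ of \cite{PJ}, since the summands then tend to zero.

For each horizon $n$, define deterministic $\ell\times\ell$ matrices by the backward recursion
\begin{equation}\label{eq:W}
W_n^n=0,\qquad W_{k-1}^n=I+W_k^n(I-\alpha_kH),\qquad B_k^n=\alpha_kW_k^n\qquad(1\le k\le n).
\end{equation}

\begin{thm}[Asymptotic normality]\label{thm:main}
Let Assumptions~\ref{as:F}, \ref{as:G}, and \ref{as:standing} hold, and let the iterates \eqref{eq:alg} converge to $\xs$ almost surely. Suppose that for some $\mu>0$,
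\begin{equation}\label{eq:monotone}
\langle\nabla_{\cM}F_{\cM}(\xs)v,v\rangle\ge\mu\|v\|^2\qquad\text{for all }v\in T_{\cM}(\xs).
\end{equation}
Then $F$ is smoothly invertible around $(\xs,0)$ as in Lemma~\ref{lem:inverse}, with $\nabla\sigma(0)$ given by \eqref{eq:jac}, and
\begin{equation}\label{eq:general}
\sqrt n(\bar x_n-\xs)=-\frac1{\sqrt n}\sum_{k=1}^nUB_k^nU^\top\nu_k+o_P(1).
\end{equation}
If, in addition, Assumption~\ref{as:noise} holds and the stepsizes are regular, then
\begin{equation}\label{eq:clt}
\sqrt n(\bar x_n-\xs)=-\frac{1}{\sqrt n}\sum_{k=1}^n\nabla\sigma(0)\nu_k^{(1)}+o_P(1)\xrightarrow{D}\mathsf N\big(0,\nabla\sigma(0)\,\Sigma\,\nabla\sigma(0)^\top\big).
\end{equation}
\end{thm}

\subsection{Comparison with the original statement}

\paragraph{Noise.} Assumption~\ref{as:standing} is Assumption I of \cite{DDJ} with the fourth moment replaced by the second. Thus the fourth moment, which that paper suggests may be necessary, can be dispensed with. Assumption~\ref{as:noise} is Assumption J of \cite{DDJ}, which follows Duchi and Ruan \cite{DR}. We abbreviate $\nu_k^{(2)}(x_k)$ to $\nu_k^{(2)}$, treat it as a martingale difference as is done there, and express $\Sigma$ in the coordinates of $\R^d$.

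\paragraph{Smoothness.} Assumption C of \cite{DDJ} does not specify how smooth $F_{\cM}$ is. The proof given there uses the quadratic remainder in \ref{A1} (Appendix D, Claim 2). It obtains a $C^p$ inverse from a $C^p$ map on a $C^{p+1}$ manifold (Lemma A.2). We have made both requirements explicit, and Examples~\ref{ex:C1} and \ref{ex:Cp} show that neither can be deleted. That proof also takes $P_{\cM}$ to be $C^2$, which we do not need.

\paragraph{Stepsizes.} The statement in \cite{DDJ} assumes only \eqref{eq:steps}, but its proof quotes from \cite{PJ} a limit that requires more. Regularity is the weakest condition on the stepsizes under which the statement is true.

\begin{proposition}[Regularity is necessary]\label{prop:necessary}
Let $(\alpha_k)$ satisfy \eqref{eq:steps}. Take $\cM=\R$, $F(x)=x$, $G_\alpha(x,\nu)=x+\nu$, $x_1=0$, and independent standard Gaussian $\nu_k$. Then all hypotheses of Theorem~\ref{thm:main} other than regularity hold, with $\nabla\sigma(0)=\Sigma=1$. If $\sqrt n\,\bar x_n\xrightarrow{D}\mathsf N(0,1)$, then $(\alpha_k)$ is regular. The sequence $\alpha_k=(2+(-1)^k)k^{-\gamma}$ is not regular.
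\end{proposition}

\section{The two estimates behind Theorem~\ref{thm:main}}\label{sec:two}

In this section and in Appendix~\ref{app:proof}, Assumptions~\ref{as:F}--\ref{as:standing} and \eqref{eq:monotone} are in force. We may use the same $\mu$ in \ref{B3} and \eqref{eq:monotone}. Given a radius $\delta$ and an index $m$, define the exit time
$$\tau:=\inf\{k\ge m: x_k\notin\mathbb B_\delta(\xs)\}.$$
Set $y_k:=P_{\cM}(x_k)$ for $m\le k<\tau$, and for all $k$ set
$$u_k:=\varphi(x_k),\qquad\rho_k:=\dist(x_k,\cM),\qquad e_k:=\|u_k\|^2+\rho_k .$$
The first estimate says that $u_k$ obeys a linear recursion up to errors whose total size is $o(\sqrt n)$.

\begin{proposition}[Total error]\label{prop:energy}
For all small $\delta>0$ and all large $m$, the following hold. For $k\ge m$, on the event $\{\tau>k\}$,
\begin{equation}\label{eq:recursion}
u_{k+1}=(I-\alpha_kH)u_k-\alpha_k\big(U^\top\Pi_{y_k}\nu_k+r_k\big)\qquad\text{with}\qquad\EE_k\|r_k\|\lesssim e_k+\alpha_k .
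\end{equation}
Moreover, as $n\to\infty$,
\begin{equation}\label{eq:total}
\boxed{\ \sum_{k=m}^n\EE\big[e_k1_{\tau>k}\big]=O(n^{1-\gamma}).\ }
\end{equation}
\end{proposition}

The second estimate is deterministic and concerns the weights \eqref{eq:W}.

\begin{proposition}[Weights]\label{prop:weights}
We have $\|W_k^n\|\lesssim(k+1)^\gamma$, and hence $\|B_k^n\|\lesssim1$, uniformly in $k\le n$. If the stepsizes are regular, then $\sum_{k=1}^n\|B_k^n-H^{-1}\|=o(n)$.
\end{proposition}

The theorem follows by multiplying \eqref{eq:recursion} by $W_k^n$ and summing over $k$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

By \eqref{eq:monotone} we have $\langle Hu,u\rangle\ge\mu\|u\|^2$ for all $u$. Thus $H$ is nonsingular, and Lemma~\ref{lem:inverse} gives the assertions about $\sigma$. It also follows that $\|I-\alpha H\|^2\le1-2\mu\alpha+\alpha^2\|H\|^2$ for small $\alpha>0$. Set $\kappa:=\mu c_1/4$, and let $m$ be any index so large that
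\begin{equation}\label{eq:m}
k^\gamma-(k-1)^\gamma\le\kappa\qquad\text{and}\qquad\|I-\alpha_kH\|\le1-\tfrac\mu2\alpha_k\qquad\text{for all }k\ge m.
\end{equation}
Take $\delta\le1$ so small that all of the local estimates above apply on $\mathbb B_\delta(\xs)$. The constants denoted by $C$ or hidden in $\lesssim$ do not depend on $\delta$ or $m$.

\subsection{Proof of Proposition~\ref{prop:energy}}

Fix $k\ge m$, work on the event $\{\tau>k\}$, and write $G_k=G_{\alpha_k}(x_k,\nu_k)$. On this event $\EE_k(1+\|\nu_k\|)^2\lesssim1$. The recursion in \eqref{eq:recursion} holds with
$$r_k=\Big[\frac{u_k-u_{k+1}}{\alpha_k}-U^\top\Pi_{y_k}G_k\Big]+U^\top\Big[\Pi_{y_k}(G_k-\nu_k)-F_{\cM}(y_k)\Big]+\Big[U^\top F_{\cM}(y_k)-Hu_k\Big].$$
The first bracket has norm at most $C(1+\|\nu_k\|)^2(\rho_k+\alpha_k)$, by \ref{B1} and \eqref{eq:taylor} with $h=-\alpha_kG_k$. The second obeys the same bound by \ref{B2}. The third has norm at most $C\|u_k\|^2$ by \ref{A1} and \eqref{eq:chart}, because $\Pi_\star(y_k-\xs)=Uu_k$. This proves \eqref{eq:recursion}.

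We next expand two squares. For $\|u_{k+1}\|^2$, use \eqref{eq:recursion} together with the bound $\EE_k\|u_{k+1}-u_k\|^2\lesssim\alpha_k^2$, which follows from \eqref{eq:lip} and \ref{B1}. For $\rho_{k+1}^2$, use $\rho_{k+1}\le\|x_k-y_k-\alpha_kG_k\|$ together with \ref{B1} and \ref{B3}. The terms linear in $\nu_k$ have conditional mean zero, so
\begin{align*}
\EE_k\|u_{k+1}\|^2&\le\|u_k\|^2-2\mu\alpha_k\|u_k\|^2+C\alpha_k\|u_k\|e_k+C\alpha_k^2,\\
\EE_k\,\rho_{k+1}^2&\le\rho_k^2-2\mu\alpha_k\rho_k+C\alpha_k|o(\rho_k)|+C\alpha_k^2 .
\end{align*}
We have $\|u_k\|\le2\delta$ and $\rho_k\le\delta$. Hence, for small $\delta$, the third terms on the two right sides add up to at most $\mu\alpha_ke_k$. The energy $V_k:=\|u_k\|^2+\rho_k^2$ therefore satisfies
$$\EE_kV_{k+1}\le V_k-\mu\alpha_ke_k+C\alpha_k^2\qquad\text{on }\{\tau>k\}.$$

Put $v_k=\EE[V_k1_{\tau>k}]$ and $b_k=\EE[e_k1_{\tau>k}]$. Since $\delta\le1$, we have $v_k\le b_k<\infty$. Multiply the last display by $k^\gamma1_{\tau>k}$ and take expectations. Using $1_{\tau>k+1}\le1_{\tau>k}$ and then \eqref{eq:m}, we get
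$$k^\gamma v_{k+1}\le k^\gamma v_k-4\kappa b_k+Ck^{-\gamma}\le(k-1)^\gamma v_k-3\kappa b_k+Ck^{-\gamma}.$$
Summing over $m\le k\le n$ gives $3\kappa\sum_{k=m}^nb_k\le m^\gamma v_m+Cn^{1-\gamma}$, which is \eqref{eq:total}. \qed

\subsection{Proof of Proposition~\ref{prop:weights}}

We drop the superscript $n$ and take the least $m$ satisfying \eqref{eq:m}. If $k\ge m$ and $\|W_k\|\le k^\gamma/\kappa$, then
$$\|W_{k-1}\|\le1+\frac{k^\gamma}{\kappa}\big(1-2\kappa k^{-\gamma}\big)=\frac{k^\gamma-\kappa}{\kappa}\le\frac{(k-1)^\gamma}{\kappa}.$$
Backward induction from $W_n=0$ gives the first claim for $k\ge m-1$. The remaining steps of the recursion, fewer than $m$ in number, only change the constant.

Now let $(\lambda_k)$ satisfy \eqref{eq:regular}, and set $D_k:=W_k-\lambda_kH^{-1}$. The recursion \eqref{eq:W} becomes
$$D_{k-1}=D_k(I-\alpha_kH)+(1-\alpha_k\lambda_k)I+(\lambda_k-\lambda_{k-1})H^{-1}.$$
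Taking norms and using \eqref{eq:m}, we obtain for $k\ge m$
$$\tfrac\mu2\alpha_k\|D_k\|\le\|D_k\|-\|D_{k-1}\|+C\big(|1-\alpha_k\lambda_k|+|\lambda_k-\lambda_{k-1}|\big).$$
By \eqref{eq:regular} we have $\|D_n\|\lesssim|\lambda_n|=o(n)$, so summing gives $\sum_{k=m}^n\alpha_k\|D_k\|=o(n)$. The second claim follows from the identity $B_k-H^{-1}=\alpha_kD_k-(1-\alpha_k\lambda_k)H^{-1}$. \qed

\subsection{Completing the proof of Theorem~\ref{thm:main}}

Fix $\delta$ as in Proposition~\ref{prop:energy}. Since $x_k\to\xs$ almost surely, $\PP(\tau=\infty)\to1$ as $m\to\infty$. It therefore suffices to fix a large $m$ and prove the two expansions on the event $\{\tau=\infty\}$. The terms with $k<m$ are bounded in $n$ and may be discarded. On this event we are also free to multiply the $k$th term of any sum by $1_{\tau>k}$.

By \eqref{eq:W} and \eqref{eq:recursion},
\begin{equation}\label{eq:parts}
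W_{k-1}u_k-W_ku_{k+1}=u_k+B_k\big(U^\top\Pi_{y_k}\nu_k+r_k\big).
\end{equation}
Sum over $m\le k\le n$ and multiply by $U$. Since $W_n=0$ and $U^\top\Pi_\star=U^\top$, on $\{\tau=\infty\}$ we obtain
$$\sum_{k=m}^n\big(x_k-\xs+UB_kU^\top\nu_k\big)=UW_{m-1}u_m+R_n+M_n,$$
where
$$R_n=\sum_{k=m}^n\big(x_k-\xs-Uu_k-UB_kr_k\big)1_{\tau>k},\qquad M_n=\sum_{k=m}^nUB_kU^\top(\Pi_\star-\Pi_{y_k})\nu_k1_{\tau>k}.$$
The term $UW_{m-1}u_m$ is bounded in $n$ by Proposition~\ref{prop:weights}. On $\{\tau>k\}$, the estimates \eqref{eq:manifold} and \eqref{eq:chart}, together with $\|x_k-y_k\|=\rho_k\le1$, give
\begin{equation}\label{eq:allsmall}
\|x_k-\xs-Uu_k\|+\|\Pi_\star-\Pi_{y_k}\|^2+\|x_k-\xs\|^2\lesssim e_k .
\end{equation}
For each $n$ the matrices $B_k$ are deterministic, so the summands of $M_n$ are martingale differences and are orthogonal in $L^2$. As the $B_k$ are uniformly bounded, Proposition~\ref{prop:energy} yields
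$$\EE\|R_n\|+\EE\|M_n\|^2\lesssim\sum_{k=m}^n\big(\EE[e_k1_{\tau>k}]+\alpha_k\big)=O(n^{1-\gamma}).$$
Because $\gamma>\frac12$, both $R_n$ and $M_n$ are $o_P(\sqrt n)$. This proves \eqref{eq:general}.

Finally, let Assumption~\ref{as:noise} hold and let the stepsizes be regular. By \eqref{eq:jac}, the summands in \eqref{eq:general} and \eqref{eq:clt} differ by the martingale difference
$$\zeta_k=U(B_k-H^{-1})U^\top\nu_k+\nabla\sigma(0)\Pi_\star\nu_k^{(2)}.$$
Orthogonality, the bound \eqref{eq:allsmall}, and the two propositions give
$$\EE\Big\|\sum_{k=m}^n\zeta_k1_{\tau>k}\Big\|^2\lesssim\sum_{k=m}^n\big(\|B_k-H^{-1}\|^2+\EE[e_k1_{\tau>k}]\big)=o(n).$$
This proves the equality in \eqref{eq:clt}. Since $\nabla\sigma(0)=\nabla\sigma(0)\Pi_\star$, the Gaussian limit follows from Assumption~\ref{as:noise} and Slutsky's lemma. \qed

\section{Counterexamples from Section~\ref{sec:main}}\label{app:sharp}

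The first two examples take $\cM=\R$, $\xs=x_1=0$, $G_\alpha(x,\nu)=F(x)+\nu$, and independent standard Gaussian noise. In both, $F$ is $C^1$ with $F'(0)=1$ and $|F(x)-x|\le|x|/2$. Conditions \ref{A2} and \eqref{eq:monotone} and Assumptions~\ref{as:G}--\ref{as:noise} are then immediate, with $\nu_k^{(2)}=0$, and the noise has moments of all orders.

The iterates also converge. For large $k$ we have $\EE_kx_{k+1}^2\le(1-\alpha_k/2)x_k^2+\alpha_k^2$. Thus $x_k^2+\sum_{j\ge k}\alpha_j^2$ is eventually a nonnegative supermartingale, and $\sum_k\alpha_k\EE x_k^2<\infty$. Hence $x_k^2$ converges almost surely, and the limit is zero because $\sum_k\alpha_k=\infty$.

\subsection{Proof of Proposition~\ref{prop:necessary}}

Here $H=1$, and \eqref{eq:parts} holds for all $k\ge1$ with $x_k$ in place of $u_k$ and with $r_k=0$. Thus $\sum_{k\le n}x_k=-\sum_{k\le n}B_k^n\nu_k$ is a centered Gaussian. The recursion \eqref{eq:W} reads
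\begin{equation}\label{eq:scalar}
W_{k-1}^n-W_k^n=1-B_k^n,
\end{equation}
so $\sum_{k\le n}(1-B_k^n)=W_0^n=O(1)$ by Proposition~\ref{prop:weights}. Therefore
$$\operatorname{Var}(\sqrt n\,\bar x_n)=\frac1n\sum_{k=1}^n(B_k^n)^2=1+\frac1n\sum_{k=1}^n(1-B_k^n)^2+O(1/n).$$
If the limit law is $\mathsf N(0,1)$, this variance tends to one. The Cauchy--Schwarz inequality then gives $\sum_{k\le n}|1-B_k^n|=o(n)$.

Set $\lambda_0=\lambda_1=0$, and $\lambda_k=W_k^{2^j}$ on each block $2^{j-1}<k\le2^j$ with $j\ge1$. The sum of $|1-\alpha_k\lambda_k|$ over the $j$th block is $o(2^j)$. By \eqref{eq:scalar}, we have $|\lambda_k-\lambda_{k-1}|=|1-\alpha_k\lambda_k|$ except at the first index of the block, where the increment is $O(2^{j\gamma})$. Summing over the blocks proves \eqref{eq:regular}.

For the last assertion, put $\theta_k=\alpha_k/\alpha_{k-1}$, which is bounded by \eqref{eq:steps}. The identity
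$$1-\theta_k=(1-\alpha_k\lambda_k)+\alpha_k(\lambda_k-\lambda_{k-1})-\theta_k(1-\alpha_{k-1}\lambda_{k-1})$$
shows that regular stepsizes satisfy $\sum_{k=2}^n|1-\theta_k|=o(n)$. For $\alpha_k=(2+(-1)^k)k^{-\gamma}$ this fails, since the only limit points of $\theta_k$ are $3$ and $1/3$. \qed

\subsection{The smoothness requirements}

The first example shows that the remainder bound in \ref{A1} cannot be omitted. For another failure of averaging without a Lipschitz Hessian, see \cite[Theorem 2]{Li}.

\begin{example}[A $C^1$ map is not enough]\label{ex:C1}
Let $\alpha_k=k^{-\gamma}$ and choose $\beta>0$ with $\gamma(1+\beta)<1$. Take $F(x)=x-g(x)$, where $g$ is even, $C^1$, $\frac12$-Lipschitz, nondecreasing in $|x|$, and equal to $|x|^{1+\beta}$ near zero. Let $z_k$ be the iterates of Proposition~\ref{prop:necessary}, driven by the same noise.

The difference $w_k=x_k-z_k$ satisfies $w_{k+1}=(1-\alpha_k)w_k+\alpha_kg(x_k)$, so $w_k\ge0$ and
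$$g(z_k)\le g(x_k)+\tfrac12w_k=k^\gamma(w_{k+1}-w_k)+\tfrac32w_k.$$
Summing, and then using $w_{k+1}\ge(1-n^{-\gamma})w_k$ for $k>n$, we find
$$\sum_{k\le n}g(z_k)\le n^\gamma w_{n+1}+\tfrac32\sum_{k\le n}w_k\le2\sum_{k\le2n}w_k .$$
By induction, the centered Gaussian $z_k$ has variance at least $k^{-\gamma}/2$ for $k\ge2$. So there is $c>0$ with $\PP(|z_k|\le cn^{-\gamma/2})\le\frac14$ for $2\le k\le n$. By Markov's inequality, with probability at least $\frac12$, at least half of these indices have $|z_k|>cn^{-\gamma/2}$. On that event $\sum_{k\le2n}w_k\gtrsim n^{1-\gamma(1+\beta)/2}$, and the exponent exceeds $\frac12$. Since $n^{-1/2}\sum_{k\le n}z_k$ is tight by Theorem~\ref{thm:main}, the sequence $\sqrt n\,\bar x_n$ is not tight.
\end{example}

\begin{example}[A $C^p$ manifold need not give a $C^p$ inverse]\label{ex:Cp}
Let $p\ge2$, and let $\cM\subset\R^2$ be the graph of the $C^p$ function $g(t)=|t|^{p+1/2}$. Set $F(x)=Lx+N_{\cM}(x)$ on $\cM$, where $L=\operatorname{diag}(1,p+\frac12)$. The field $Lx$ is tangent to $\cM$, so $F_{\cM}(x)=Lx$ is smooth, and $H=1$ at $\xs=0$. The inclusion $v\in F(t,g(t))$ reads
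$$v_1=t\big(1+g'(t)^2\big)-v_2\,g'(t).$$
For small fixed $v_2\ne0$, the right side is a $C^1$ function of $t$ with derivative one at zero, and it is not $C^p$ there. Hence its inverse, which is the first coordinate of $\sigma(\cdot,v_2)$, is not $C^p$.
\end{example}

\end{document}
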